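# Kernel Stein Discrepancies That Control Convergence in Infinite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines when a kernel Stein discrepancy (KSD) on a Hilbert space certifies that a sample is close to its target, a question left open by Wynne, Kasprzak and Duncan. The target has a density with respect to a Gaussian prior and need not be log-concave. We prove that no scalar kernel of polynomial growth controls weak convergence. The inverse multiquadric kernel controls coordinate marginals exactly when its bandwidth operator is Hilbert–Schmidt. We then construct an operator-valued kernel, depending only on the prior, for which convergence in KSD is equivalent to convergence in the 2-Wasserstein distance. The accompanying bound is dimension-free. If the prior spectrum decays at most exponentially, a KSD of $\delta$ implies a squared Wasserstein error of order $\mathcal D(2\log(1/\delta))$, where $\mathcal D$ is the distortion–rate function of the prior. No admissible kernel improves this by more than a constant factor.

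## 1 Introduction

In many problems of Bayesian learning the unknown is a function. The posterior is then a measure on an infinite-dimensional Hilbert space, known only up to its normalizing constant [1]. Practical samplers for it are often biased, so one would like to certify their output by a computable quantity whose meaning survives mesh refinement.

In finite dimensions, the standard certificate is the *kernel Stein discrepancy* [2, 3, 4]. It needs only the gradient of the log-density, and it reduces to a double sum over the sample. Its use rests on *convergence control*: for suitable kernels, a sequence of measures whose KSD tends to zero must converge to the target [4].

Wynne, Kasprzak and Duncan [5] extended the KSD to Hilbert spaces. They proved that it separates the target from other measures for squared exponential and inverse multiquadric kernels, which justifies testing against a fixed alternative. They left the topology induced by the KSD as a central open question. Without an answer, a small KSD says nothing about the accuracy of a sample.

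In this work, we answer the question of convergence control for their first-order Stein operator, the direct analogue of the one used in $\mathbb R^d$. The answer is *negative for scalar kernels* and *positive for an explicit operator-valued kernel*, which attains the best possible rate.

**Related Work.** Our analysis draws on three areas: convergence control in $\mathbb R^d$, sampling in function spaces, and quantization.

Gorham and Mackey [4] proved that the inverse multiquadric KSD controls weak convergence in $\mathbb R^d$, while rapidly decaying kernels are fooled by widely separated points. Theorem 2 adapts their Lyapunov field and their use of separated points. Barp et al. [6] gave general criteria for convergence control. The closest positive result is that of Kanagawa et al. [7], who add growing terms to the kernel to control moments and Wasserstein convergence. We also use growing terms and, as in [4, 7], a smoothing argument. The quantitative bounds in this literature have exponents or constants that degenerate as $d\to\infty$. Theorem 1 shows that this is unavoidable for scalar kernels. See [8] for a survey and [9] for matrix-valued kernels.

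In function spaces, Stein operators also underlie the particle method of Jia, Li and Meng [10]. Baldassari et al. [11] analyze a Langevin sampler through a covariance-weighted relative Fisher information, which they evaluate on spectral projections. We use this technique in the proof of Theorem 3.

The distortion–rate function of a Gaussian measure and its link to quantization are classical [12]. Vayer and Gribonval [13] use empirical measures to limit how well kernel norms can control Wasserstein distances. Theorem 4 follows the same principle.

**Our Contribution.** To our knowledge, these are the first dimension-free bounds on a Wasserstein distance in terms of a KSD. Specifically:

- We prove that no admissible scalar kernel controls weak convergence, even among measures with uniformly sub-Gaussian norms (Theorem 1).
- We find the sharp condition under which the inverse multiquadric kernel controls coordinate marginals (Theorem 2).
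- We construct a KSD that characterizes 2-Wasserstein convergence to possibly non-log-concave targets, with a dimension-free bound (Theorem 3).
- We prove a lower bound for all admissible kernels (Theorem 4). It matches the upper bound when the spectrum decays at most exponentially (Corollary 1).

## 2 Background

### 2.1 Posterior Measures on Hilbert Spaces

Let $H$ be a separable Hilbert space and $\mu_0=\mathcal N(0,C)$, with $C$ positive and trace class. Write $Ce_j=\lambda_je_j$ in an orthonormal basis, and choose units so that $1=\lambda_1\ge\lambda_2\ge\dots>0$. We set $x_j=\langle x,e_j\rangle$ and $x_{>m}=\sum_{j>m}x_je_j$. The target is
$$P(dx)\propto e^{-U(x)}\mu_0(dx).$$

**Assumption 1.** $\nabla U$ is $L$-Lipschitz. Moreover $U=U_0+U_1$ with $U_0,U_1\in C^1$, where $U_0$ is convex and minimal at $0$, and $\|\nabla U_1\|\le G$.

This assumption is in force throughout. It gives
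$$\|\nabla U(x)\|\le G+L\|x\|,\qquad \langle x,\nabla U(x)\rangle\ge -G\|x\|.\tag{1}$$
Since $e^{-U(x)}\le e^{-U(0)+G\|x\|}$, the measure $P$ has all moments and $\mathrm{KL}(P\|\mu_0)<\infty$.

**Remark 1.** Every convex $U$ with Lipschitz gradient is covered, by moving its linear part into $U_1$. So is the nonconvex potential $U=\frac12|y-\mathcal G(x)|^2$, for any bounded forward map $\mathcal G$ with bounded Lipschitz derivative.

We write $W_p$ for the Wasserstein distances on $H$, and $\mathcal P_2$ for the probability measures with finite second moment.

### 2.2 Formulation of the KSD

Let $b(x)=x+C\nabla U(x)$. The first-order Stein operator of [5] acts on fields $F=\sum_jF_je_j$ by
$$\mathcal AF(x)=\sum_j\lambda_j\partial_jF_j(x)-\langle b(x),F(x)\rangle .$$

**Definition 1.** An operator-valued kernel $K$ is *admissible* if its reproducing kernel Hilbert space (RKHS) $\mathcal H_K$ is separable, every $F\in\mathcal H_K$ has continuous $F_j$ and $\partial_jF_j$, and for some $M_K,p<\infty$,
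$$\|F(x)\|+\sum_j\lambda_j|\partial_jF_j(x)|\le M_K(1+\|x\|)^p\|F\|_{\mathcal H_K}.$$

For such a kernel, $\mathcal AF(x)=\langle F,\xi(x)\rangle_{\mathcal H_K}$ for a map $\xi$ of polynomial growth. Whenever $\xi$ is $Q$-integrable, we define
$$\mathrm{KSD}_K(Q)=\sup_{\|F\|_{\mathcal H_K}\le1}\mathbb E_Q[\mathcal AF]=\|\mathbb E_Q\,\xi\|_{\mathcal H_K}.$$
Gaussian integration by parts in each coordinate gives $\mathrm{KSD}_K(P)=0$. The squared KSD is additive in $K$.

## 3 Scalar Kernels in Infinite Dimensions

In this section $\dim H=\infty$. A kernel is *scalar* if $K(x,y)=k(x,y)\,\mathrm{Id}$. In that case $\|F\|^2_{\mathcal H_K}=\sum_j\|F_j\|^2_{\mathcal H_k}$.

**Theorem 1 (Failure of scalar kernels).** *Let $K$ be admissible and scalar, and let $r>0$. There are measures $Q_n$, equivalent to $P$, such that $\sup_n\mathbb E_{Q_n}e^{\|X\|^2/8}<\infty$,*
$$\mathrm{KSD}_K(Q_n)=O(n^{-1/2}),\qquad \liminf_n W_1(Q_n,P)\ge r,$$
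*and no subsequence of $(Q_n)$ converges weakly.*

The measure $Q_n$ carries an error of size $r$ in one of $n$ high-frequency modes, chosen at random. A scalar kernel averages these orthogonal errors away.

One may still hope that the low-frequency modes are controlled. Let $Te_j=t_je_j$, with $(t_j)$ positive and bounded, and consider the inverse multiquadric kernel of [5],
$$K_T(x,y)=(1+\|Tx-Ty\|^2)^{-1/2}\,\mathrm{Id}.$$

**Theorem 2 (Hilbert–Schmidt threshold).** *Suppose that $\|\nabla U\|\le G$.*

*(a) Let $\sum_jt_j^2=\infty$. For every $z\in H$ there are finitely supported $Q_n$ with $\mathrm{KSD}_{K_T}(Q_n)\to0$ such that, under $Q_n$, the first $n$ coordinates equal those of $z$.*

*(b) Let $\sum_jt_j^2<\infty$, and let $\nabla U$ be Lipschitz with respect to the norm $\|T\cdot\|$. If $Q_n\in\mathcal P_2$ and $\mathrm{KSD}_{K_T}(Q_n)\to0$, then $T_\#Q_n\to T_\#P$ weakly. In particular, the joint law of any finite set of coordinates converges.*

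**Remark 2.** Part (a) includes $T=\mathrm{Id}$, and its proof also covers the squared exponential kernel. The Lipschitz condition in (b) holds whenever $U$ depends on finitely many modes.

Both theorems are proved in Appendix A.

## 4 Our Method: A Multilevel Operator-Valued Kernel

From now on, $H$ may have finite or infinite dimension.

### 4.1 Definitions of the Kernel and the Distortion–Rate Function

For $s\in(0,1]$, define
$$m(s)=\#\{j:\lambda_j>s\},\qquad \Delta(s)=\sum_j\min(\lambda_j,s),\qquad R(s)=\frac12\sum_{j\le m(s)}\log\frac{\lambda_j}{s}.$$
The function $R$ decreases continuously and strictly from $\infty$ to $0$. The *distortion–rate function* of $\mu_0$ is defined by $\mathcal D(R(s))=\Delta(s)$.

Let $\mathcal S=\{e^{-1},e^{-2},\dots\}$. For $s\in\mathcal S$, let $\Pi_s$ be the projection onto the first $m(s)$ modes, and set
$$N_s(x)=\sum_{j\le m(s)}\frac{x_j^2}{\lambda_j},\qquad h_s=12m(s)+4\log\frac1s,\qquad \theta_s(t)=\frac1{1+e^{(h_s-t)/4}}.$$
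Each level contributes one Gaussian kernel and two vector fields:
$$k_s(x,y)=e^{-\|\Pi_s(x-y)\|^2/(4s)},\qquad A_s(x)=x-\Pi_sx,\qquad B_s(x)=\theta_s(N_s(x))\,C^{-1}\Pi_sx .$$

**Definition 2.** The multilevel kernel is
$$K_\star(x,y)=\sum_{s\in\mathcal S}s^4\big[k_s(x,y)\Pi_s+A_s(x)\otimes A_s(y)+B_s(x)\otimes B_s(y)\big].$$

It is admissible by Lemma 1 below. Its discrepancy is
$$\mathrm{KSD}_\star(Q)^2=\sum_{s\in\mathcal S}s^4\big[\mathrm{KSD}_{k_s\Pi_s}(Q)^2+(\mathbb E_Q\mathcal AA_s)^2+(\mathbb E_Q\mathcal AB_s)^2\big].\tag{2}$$

**Remark 3.** The field $A_s$ measures the total energy in the unresolved modes, which scalar kernels miss. The field $B_s$ detects mass outside an ellipsoid in the resolved modes. The Gaussian kernel examines the inside of that ellipsoid.

### 4.2 Theoretical Convergence Analysis

**Theorem 3 (Convergence bound).** *There is a constant $M$, depending only on $L$, $G$ and $\operatorname{Tr}C$, with the following property. For every $Q\in\mathcal P_2$ with $\mathrm{KSD}_\star(Q)\le1$ and every $s\in\mathcal S$,*
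$$W_2(Q,P)^2\le M\Big(\underbrace{\Delta(s)}_{\text{resolution error}}+\underbrace{s^{-4}e^{2m(s)+R(s)/2}\,\mathrm{KSD}_\star(Q)}_{\text{Stein error}}\Big).\tag{3}$$
*Moreover, for any $Q_n\in\mathcal P_2$, we have $\mathrm{KSD}_\star(Q_n)\to0$ if and only if $W_2(Q_n,P)\to0$.*

*Proof. (Sketch)* We project a sample from $Q$ onto $m(s)$ modes and add Gaussian noise of variance $s$. The field $A_s$ bounds the transport cost of this step. The score of the resulting density satisfies an exact identity, with a residual whose $L^2$ norm is a multiple of $\mathrm{KSD}_{k_s\Pi_s}(Q)$. We localize to the ellipsoid supplied by $B_s$ and deduce a bound on a weighted relative Fisher information. A transport inequality then compares $Q$ with a finite-dimensional reference measure. The same comparison holds for $P$. The full proof is in Appendix B. ∎

**Theorem 4 (Lower bound).** *For every admissible $K$ there is $c>0$, depending on $K$ and $P$, such that for every $\delta\in(0,1]$ some finitely supported $Q$ satisfies*
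$$\mathrm{KSD}_K(Q)\le\delta,\qquad W_2(Q,P)^2\ge c\,\mathcal D(2\log(1/\delta)).$$

The two bounds match under a mild condition on the spectrum.

**Assumption 2.** $\dim H=\infty$, and there is $\kappa>0$ such that $\lambda_j\ge e^{-\kappa(j-1)}$ for all $j$.

**Corollary 1 (Optimality).** *Under Assumption 2, for all $\delta\in(0,1]$,*
$$c\,\mathcal D\big(2\log\tfrac1\delta\big)\le\sup_{Q\in\mathcal P_2:\ \mathrm{KSD}_\star(Q)\le\delta}W_2(Q,P)^2\le M'\,\mathcal D\big(2\log\tfrac1\delta\big),$$
*where $M'$ depends only on $L$, $G$, $\operatorname{Tr}C$ and $\kappa$. If instead $\dim H=d<\infty$, the supremum is at most $M''d\,\delta^{4/(d+20)}$, where $M''$ depends only on $L$, $G$ and $\operatorname{Tr}C$.*

**Remark 4.** For $\lambda_j=j^{-\alpha}$ with $\alpha>1$, the optimal guarantee on $W_2$ is of order $(\log(1/\delta))^{-(\alpha-1)/2}$ as $\delta\to0$. In dimension $d$, Theorem 4 shows that the exponent of $\delta$ in a bound on $W_2^2$ cannot exceed $4/d$. Our exponent is therefore asymptotically optimal as $d\to\infty$.

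**Remark 5.** The proof of (3) uses only the level $s$ and one fixed level $s_0$, which depends on $L$. The sum (2) may therefore be truncated at any $s_{\min}\le s_0$, and (3) remains valid for $s\ge s_{\min}$. For independent $X,X'\sim Q$ and $u_j=\lambda_j(X_j-X_j')/(2s)$,
$$\mathrm{KSD}_{k_s\Pi_s}(Q)^2=\mathbb E\Big[k_s(X,X')\sum_{j\le m(s)}\Big((b_j(X)+u_j)(b_j(X')-u_j)+\frac{\lambda_j^2}{2s}\Big)\Big].$$
With partial sums over $j$, all these terms together cost $O(m(s_{\min})+\log(1/s_{\min}))$ operations per pair of points.

## 5 Discussion and Conclusion

We showed that convergence control by scalar Stein kernels does not extend to infinite dimensions, and that operator-valued kernels restore it. The resulting certificate is deterministic. It applies to any sample, however it was produced, and it needs neither log-concavity nor a uniform moment bound.

Some questions remain. Our constant is exponential in $G^2$, because it contains a log-Sobolev constant of a possibly multimodal measure. The kernel requires the eigenbasis of the prior, and Theorem 2 treats only bandwidth operators that are diagonal in that basis. We have not studied the second-order Stein operator also considered in [5]. Finally, Theorem 4 shows that certificates in $W_2$ are necessarily slow for rough priors, so it would be useful to identify observables that admit polynomial rates.

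## A Proofs of Theorems 1 and 2

### A.1 Proof of Theorem 1

Let $P_j(dx)\propto e^{-U(x)}\mathcal N(re_j,C)(dx)$ and $Q_n=\frac1n\sum_{j=n+1}^{2n}P_j$. These measures are equivalent to $P$, since only one coordinate is shifted.

**Step 1: Uniform moments.** Under $P_j$, write $X=re_j+X'$. Assumption 1 gives $\|\nabla U_0(re_j)\|\le2G+Lr$. Hence, with $G'=3G+Lr$,
$$-G'\|x\|\le U(re_j+x)-U(re_j)\le G'\|x\|+\tfrac L2\|x\|^2 .$$
The upper bound and Jensen's inequality bound the normalizing constant from below. Thus the law of $X'$ has $\mu_0$-density at most $M_1e^{G'\|x\|}$, with $M_1$ independent of $j$. Since $\mathbb E_{\mu_0}e^{a\|x\|^2}<\infty$ for $a<1/2$, the exponential moment bound follows. By dominated convergence, $\sup_j\mathbb E\|X'_{>m}\|\to0$ as $m\to\infty$.

**Step 2: The discrepancy.** Integration by parts in coordinate $i$ gives
$$\mathbb E_{P_j}\big[\lambda_i\partial_iF_i-(b_i-r\mathbf 1_{i=j})F_i\big]=0.$$
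Admissibility allows us to sum over $i$, so $\mathbb E_{P_j}\mathcal AF=-r\,\mathbb E_{P_j}F_j$. Admissibility, applied to the field $F_je_j$, and Step 1 give $|\mathbb E_{P_j}F_j|\le M_2\|F_j\|_{\mathcal H_k}$ uniformly in $j$. Therefore
$$|\mathbb E_{Q_n}\mathcal AF|\le\frac{rM_2}{n}\sum_{j=n+1}^{2n}\|F_j\|_{\mathcal H_k}\le\frac{rM_2}{\sqrt n}\|F\|_{\mathcal H_K}.$$

**Step 3: Non-convergence.** The function $f_m(x)=\min(r,\|x_{>m}\|)$ is bounded and 1-Lipschitz. For $n\ge m$,
$$\mathbb E_{Q_n}f_m\ge r-\sup_j\mathbb E\|X'_{>m}\|.$$
For any fixed probability measure $Q$, we have $\mathbb E_Qf_m\to0$ as $m\to\infty$. This excludes every weak limit point. Taking $Q=P$ gives the bound on $W_1$. ∎

### A.2 Proof of Theorem 2(a)

Write $k(x,y)=\psi(\|Tx-Ty\|^2)$. We use only that $\psi$ is nonnegative, convex and decreasing, that $\psi(0)=1$, and that $\psi$ and $\psi'$ vanish at infinity.

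For a finite set $J\subset\{n+1,n+2,\dots\}$ and $r>0$, put
$$\Theta=\sum_{j\in J}t_j^2,\qquad p_j=t_j^2/\Theta,\qquad x^j=z+(r/t_j)e_j,\qquad Q=\sum_{j\in J}p_j\delta_{x^j}.$$
Then $\|Tx^j-Tx^l\|^2=2r^2$ for $j\ne l$. Also $\sum p_j^2\le\|T\|^2/\Theta$ and $\sum p_j^2r^2/t_j^2=r^2/\Theta$.

We bound the two parts of the functional $F\mapsto\mathbb E_Q\mathcal AF$ separately. With $a=\|z\|+G$, we have $\|b(x^j)-(r/t_j)e_j\|\le a$. The squared norm of the drift part is
$$\sum_{j,l}p_jp_lk(x^j,x^l)\langle b(x^j),b(x^l)\rangle\le\psi(2r^2)\Big\|\sum_jp_jb(x^j)\Big\|^2+\sum_jp_j^2\|b(x^j)\|^2.$$
This is at most $2\psi(2r^2)(a^2+r^2/\Theta)+2(a^2\|T\|^2+r^2)/\Theta$.

By convexity, $\partial_{x_i}\partial_{y_i}k\le2\|T\|^2|\psi'(\|Tx-Ty\|^2)|$. The squared norm of the derivative part is therefore
$$\sum_i\lambda_i^2\sum_{j,l}p_jp_l\,\partial_{x_i}\partial_{y_i}k(x^j,x^l)\le2\|T\|^2\operatorname{Tr}(C^2)\Big(|\psi'(2r^2)|+\frac{|\psi'(0)|\|T\|^2}{\Theta}\Big).$$
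Take $r=n$ and choose $J$ with $\Theta\ge n^3$. Both bounds tend to zero. ∎

### A.3 Proof of Theorem 2(b)

Put $w=Tx$. The scalar kernel is $k=\int_0^\infty e^{-u\|w-w'\|^2}\nu(du)$, where $\nu(du)=(\pi u)^{-1/2}e^{-u}du$. We use a standard property of kernel mixtures. If $f_u$ is a measurable family with norm $\|f_u\|_u$ in the RKHS of $e^{-u\|w-w'\|^2}$, then
$$\Big\|\int f_u\,\nu(du)\Big\|^2_{\mathcal H_k}\le\int\|f_u\|_u^2\,\nu(du).\tag{4}$$

**Step 1: Tightness.** The power series of $e^{2u\langle w,w'\rangle}$ shows that $\sqrt{2u}\,w_je^{-u\|w\|^2}$ has $\|\cdot\|_u$-norm at most 1. Multiply this function by $u^{-1/8}$ and apply (4). Since $\int u^{-1/4}d\nu<\infty$, the functions $w_j(1+\|w\|^2)^{-7/8}$ have uniformly bounded norms in $\mathcal H_k$. As $\sum t_j^2<\infty$, the fields
$$F^{(m)}(x)=(1+\|w\|^2)^{-7/8}\sum_{j>m}t_jw_je_j,\qquad m\ge0,$$
have norms at most some $M_3$ independent of $m$.

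For $j>m$ we have $\partial_{x_j}F^{(m)}_j\le t_j^2$, and $\|F^{(m)}(x)\|\le\|T\|$. Hence
$$\mathbb E_{Q_n}\frac{\|w_{>m}\|^2}{(1+\|w\|^2)^{7/8}}\le\sum_{j>m}\lambda_jt_j^2+\lambda_{m+1}G\|T\|+M_3\,\mathrm{KSD}_{K_T}(Q_n).$$
The case $m=0$ shows that $\|w\|$ is bounded in probability. The general case then gives $\lim_m\limsup_nQ_n(\|w_{>m}\|>\epsilon)=0$ for every $\epsilon>0$. Thus $(T_\#Q_n)$ is tight. Let $\tilde Q$ be a limit point.

**Step 2: Passing to the limit.** The map $Tx\mapsto\nabla U(x)$ extends to a bounded Lipschitz map $g:H\to H$. Consider the identity
$$\mathbb E_{\tilde Q}\big[\lambda_jt_j\partial_jf(w)-(w_j/t_j+\lambda_jg_j(w))f(w)\big]=0.\tag{5}$$
Fix $m\ge j$, a vector $y$ in the span of $e_1,\dots,e_m$, and $0<u_0<u_1$. By (4), the function $f=\int_{u_0}^{u_1}e^{-u\|w-y\|^2}\nu(du)$ lies in $\mathcal H_k$. For this $f$, the integrand in (5) is bounded and continuous, so (5) holds.

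Shrinking the interval gives (5) for $f=e^{-u\|w\|^2+\sum_{i\le m}a_iw_i}$, for all $u>0$ and $a\in\mathbb R^m$. By analyticity it holds for $a\in\mathbb C^m$. By Fourier inversion it holds for $f=\varphi(w_1,\dots,w_m)e^{-u\|w\|^2}$ with $\varphi\in C_c^\infty$. Letting $u\to0$, we obtain (5) for $f=\varphi$.

**Step 3: Identifying the limit.** Set $x_i=w_i/t_i$. Take $f=x_j\chi$, where $\chi\in[0,1]$ is a smooth, compactly supported, radially nonincreasing function of $(x_1,\dots,x_j)$. Then $\partial_{x_j}f\le1$, so (5) gives
$$\mathbb E[x_j^2\chi]\le\lambda_j+\lambda_jG\,\mathbb E[|x_j|\chi].$$
Young's inequality and the limit $\chi\uparrow1$ yield $\mathbb Ex_j^2\le2\lambda_j+\lambda_j^2G^2$. Hence $\tilde Q=T_\#Q$ for some $Q\in\mathcal P_2$.

By truncation, (5) now extends to smooth functions of finitely many coordinates with bounded gradient. These include the functions $k_s(\cdot,y)$ and the components of $A_s$ and $B_s$. Summing over $j$ shows that every term in (2) vanishes. Theorem 3, whose proof is independent of this one, gives $Q=P$. ∎

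## B Proof of the Convergence Theorem

### B.1 Notation

We write $\lesssim$ for inequalities up to a constant depending only on $L$, $G$ and $\operatorname{Tr}C$. For a fixed $s\in\mathcal S$ we drop it from the notation, identify $\Pi H$ with $\mathbb R^m$, and set $x^\perp=x-\Pi x$ and $\tau=\sum_{j>m}\lambda_j$. Then
$$\Delta=ms+\tau\ge s,\qquad 1\le m\le\frac{\operatorname{Tr}C}{s},\qquad h\lesssim\frac1s,\qquad\|\Pi x\|^2\le N(x)\le\frac{\|x\|^2}{s}.$$
The function $\theta$ satisfies
$$0\le\theta'\le\theta/4,\qquad\theta(t)\le se^{-3m+t/4},\qquad\theta(t)\ge\tfrac12\ \text{ for }t\ge h.$$
Direct computation gives
$$\mathcal AA=\tau-\|x^\perp\|^2-\langle Cx^\perp,\nabla U\rangle,\tag{6}$$
$$\mathcal AB=m\theta(N)+2N\theta'(N)-\theta(N)\big(N+\langle\Pi x,\nabla U\rangle\big).\tag{7}$$
Let $X\sim Q\in\mathcal P_2$, $\delta=\mathrm{KSD}_\star(Q)$ and $\varepsilon=s^{-2}\delta$. By (2), each of $\mathrm{KSD}_{k_s\Pi_s}(Q)$, $|\mathbb E\mathcal AA|$ and $|\mathbb E\mathcal AB|$ is at most $\varepsilon$.

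### B.2 A Useful Result on Transport Inequalities

**Fact.** Let $\rho\propto e^{-V-W}$ be a density on $\mathbb R^m$, where $V(u)-|u|^2/4$ is convex and $\sup W-\inf W\le\omega$. For every probability density $f$ such that $\sqrt{f/\rho}$ is Lipschitz and compactly supported,
$$W_2(f,\rho)^2\le4e^{2\omega}\int|\nabla\log(f/\rho)|^2f.$$

Indeed, the measure proportional to $e^{-V}$ satisfies a log-Sobolev inequality with constant $1/2$ [14]. Hence $\rho$ satisfies one with constant $\alpha=e^{-\omega}/2$ [15]. The Otto–Villani theorem, in the form of [16], then gives $W_2^2\le\frac2\alpha\mathrm{KL}(f\|\rho)\le\alpha^{-2}\int|\nabla\log(f/\rho)|^2f$.

### B.3 Lemmas

**Lemma 1.** *$K_\star$ is admissible. Its map $\xi$ is continuous and satisfies $\|\xi(x)\|\lesssim1+\|x\|^2$.*

*Proof.* A field of unit norm for the kernel $k_s\Pi_s$ satisfies $\|F(x)\|\le1$ and $\sum_j\lambda_j|\partial_jF_j|\le(\operatorname{Tr}(C^2)/2s)^{1/2}$. For the two explicit fields,
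$$\|A\|\le\|x\|,\quad\sum_j\lambda_j|\partial_jA_j|=\tau,\qquad\|B\|\le\frac{\|x\|}s,\quad\sum_j\lambda_j|\partial_jB_j|\le m+\frac N2.$$
Thus, before weighting, the three components of $\xi$ at level $s$ have norm $\lesssim s^{-1}(1+\|x\|^2)$, and the same bound holds for the quantity in Definition 1. Each component is continuous and carries the weight $s^2$. Since $\sum_{s\in\mathcal S}s^2<\infty$, Cauchy–Schwarz over the levels gives both bounds, with uniform convergence on bounded sets. ∎

**Lemma 2.** *If $\delta\le1$, then $\mathbb E\|X\|^2\lesssim1$, and for every $s\in\mathcal S$,*
$$\mathbb E\|X^\perp\|^2+\mathbb E\big[N(X)\mathbf 1_{N(X)>h}\big]\lesssim\Delta+\varepsilon.$$

*Proof.* Since $\|Cx^\perp\|\le s\|x^\perp\|$, equation (6) and Young's inequality give
$$\mathbb E\|X^\perp\|^2\le2\tau+2\varepsilon+s^2\,\mathbb E\|\nabla U(X)\|^2\le2\tau+2\varepsilon+2s^2\big(G^2+L^2\mathbb E\|X\|^2\big).\tag{8}$$
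Next, apply (1) at $\Pi x$ and use the Lipschitz continuity of $\nabla U$:
$$\langle\Pi x,\nabla U(x)\rangle\ge-(G+L\|x^\perp\|)\|\Pi x\|\ge-\frac N8-4G^2-4L^2\|x^\perp\|^2.$$
Inserting this and $\theta'\le\theta/4$ into (7), we get
$$\frac{N\theta(N)}4\le-\mathcal AB+\theta(N)\Big(m+4G^2-\frac N8\Big)+4L^2\|x^\perp\|^2.$$
The middle term is positive only if $N<8m+32G^2$. In that case it is at most $(m+4G^2)se^{-m+8G^2}\lesssim s$. Hence
$$\mathbb E\big[N\mathbf 1_{N>h}\big]\le2\,\mathbb E[N\theta(N)]\le8\varepsilon+M_4s+32L^2\,\mathbb E\|X^\perp\|^2,\tag{9}$$
where $M_4$ depends only on $G$. In particular,
$$\mathbb E\|X\|^2\le h+8\varepsilon+M_4s+(1+32L^2)\,\mathbb E\|X^\perp\|^2.$$
Let $s_0$ be the largest level with $2s_0^2L^2(1+32L^2)\le1/2$. At this level, $h\lesssim1$ and $\varepsilon\lesssim1$. Substituting (8) and absorbing the finite quantity $\frac12\mathbb E\|X\|^2$ gives $\mathbb E\|X\|^2\lesssim1$. The remaining claim follows from (8) and (9) at an arbitrary level. ∎

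Let $\Sigma=C+s\,\mathrm{Id}$ on $\mathbb R^m$, so that $C\preceq\Sigma\preceq2C\preceq2\,\mathrm{Id}$ there. Define the reference density
$$p(y)\propto\exp\big(-U(y)-\tfrac12\langle y,\Sigma^{-1}y\rangle\big),\qquad y\in\mathbb R^m.$$

**Lemma 3.** *If $f$ is a probability density such that $\sqrt{f/p}$ is Lipschitz and compactly supported, then*
$$W_2(f,p)^2\le8e^{4G^2}\int|\Sigma^{1/2}\nabla\log(f/p)|^2f.$$

*Proof.* In the variable $u=\Sigma^{-1/2}y$, the potential is $|u|^2/2+U_0(\Sigma^{1/2}u)+g(u)$, where $g(u)=U_1(\Sigma^{1/2}u)$ is $\sqrt2G$-Lipschitz. Let
$$\tilde g(u)=\sup_{u'}\{g(u')-|u-u'|^2/4\}.$$
Then $0\le\tilde g-g\le2G^2$. The function $\tilde g+|u|^2/4$ is a supremum of affine functions, hence convex. The Fact applies with $W=g-\tilde g$ and $\omega=2G^2$. Returning to $y$ multiplies squared distances by at most 2. ∎

### B.4 Proof of Theorem 3

Set $\eta=\Delta+s^{-4}e^{2m+R/2}\delta$, so that $\Delta+\varepsilon\le\eta$. Lemma 2, applied to $Q$ and to $P$, gives $W_2(Q,P)^2\lesssim1$. We may therefore assume that $\eta$ is below a small constant depending only on $L$, $G$ and $\operatorname{Tr}C$.

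**Step 1: Projecting and smoothing.** Let $Y=\Pi X+\sqrt sZ$, where $Z$ is an independent standard Gaussian vector in $\mathbb R^m$. The density of $Y$ is $q(y)=\mathbb E\,\phi(y-\Pi X)$, where $\phi$ is the density of $\mathcal N(0,s\,\mathrm{Id})$. It is smooth and positive. By Lemma 2,
$$W_2(Q,q)^2\le\mathbb E\|X-Y\|^2=\mathbb E\|X^\perp\|^2+ms\lesssim\eta,\qquad\mathbb E|Y|^2\lesssim1.\tag{10}$$

**Step 2: An identity for the score.** Define $\varrho:\mathbb R^m\to\mathbb R^m$ by $\varrho_j(y)=\mathbb E_Q\,\mathcal A\big(\phi(y-\Pi\,\cdot)\,e_j\big)$. Explicitly,
$$\varrho(y)=-C\nabla q(y)-q(y)\,\mathbb E[\Pi b(X)\mid Y=y].$$
Since $\int\phi(y-\Pi x)\phi(y-\Pi x')\,dy=(4\pi s)^{-m/2}k_s(x,x')$, the map $x\mapsto(4\pi s)^{m/4}\phi(\cdot-\Pi x)$ is a feature map for $k_s$ with values in $L^2(\mathbb R^m)$. Consequently,
$$\|\varrho\|_{L^2}=(4\pi s)^{-m/4}\,\mathrm{KSD}_{k_s\Pi_s}(Q)\le(4\pi s)^{-m/4}\varepsilon.\tag{11}$$

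Differentiating $q$ gives $\mathbb E[\Pi X\mid Y=y]=y+s\nabla\log q(y)$. Hence
$$-\varrho/q=\Sigma\nabla\log q+y+C\Pi\,\mathbb E[\nabla U(X)\mid Y=y].$$
Let $v=\nabla\log(q/p)=\nabla\log q+\Sigma^{-1}y+\Pi\nabla U(y)$. Then
$$\Sigma v=-\varrho/q+\zeta,\qquad\zeta(y)=C\Pi\,\mathbb E[\nabla U(y)-\nabla U(X)\mid Y=y]+s\,\Pi\nabla U(y).\tag{12}$$
We have $\|\Sigma^{-1/2}C\|\le1$ and $\|s\Sigma^{-1/2}\|\le\sqrt s$. By (1) and (10),
$$\int|\Sigma^{-1/2}\zeta|^2q\le2L^2\,\mathbb E\|X-Y\|^2+2s\,\mathbb E\|\nabla U(Y)\|^2\lesssim\eta.\tag{13}$$

**Step 3: Localizing to an ellipsoid.** Since $s<\lambda_j$ for $j\le m$, we have $N(Y)\le4\max(N(X),|Z|^2)$. Also,
$$\mathbb E\big[|Z|^2\mathbf 1_{|Z|^2>h}\big]\le e^{-h/4}\,\mathbb E\big[|Z|^2e^{|Z|^2/4}\big]=se^{-3m}\,2m\,2^{m/2}\le s.$$
Lemma 2 therefore gives
$$\beta:=\mathbb E\big[N(Y)\mathbf 1_{N(Y)>4h}\big]\le4\,\mathbb E\big[N(X)\mathbf 1_{N(X)>h}\big]+4s\lesssim\eta.$$
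Because $\eta$ is small, $\mathbb P(N(Y)>4h)\le\beta\le1/2$. Define
$$\chi(y)=\min\Big\{1,\big(2\sqrt h+1-\sqrt{N(y)}\big)_+\Big\}.$$
This function equals 1 on $\{N\le4h\}$ and is supported in $E=\{N\le9h\}$. Almost everywhere, $|\Sigma^{1/2}\nabla\chi|^2\le2\cdot\mathbf 1_{N>4h}$.

The unit ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$, so $|E|\le(18\pi eh/m)^{m/2}\prod_{j\le m}\lambda_j^{1/2}$. Together with (11),
$$|E|^{1/2}\|\varrho\|_{L^2}\le\Big(\frac{9eh}{2m}\Big)^{m/4}e^{R/2}\varepsilon\le e^{2m}s^{-1/12}e^{R/2}\varepsilon.\tag{14}$$
The last step uses $h/m=12\big(1+\frac{\log(1/s)}{3m}\big)$ and $(54e)^{1/4}\le e^2$.

**Step 4: Bounding the weighted Fisher information.** Conditioning on $Y=y$ reweights $Q$ by a decreasing function of $|\Pi X-y|$. By Chebyshev's association inequality, this cannot increase the mean of $|\Pi X-y|$. Thus
$$|\nabla\log q(y)|\le s^{-1}\,\mathbb E\big[|\Pi X-y|\,\big|\,Y=y\big]\le s^{-1}\big(|y|+\mathbb E\|X\|\big).$$
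On $E$ we have $|y|\le3\sqrt h\lesssim s^{-1/2}$, and so $\sup_E|v|\lesssim s^{-3/2}$. In particular, $I:=\int\chi^2|\Sigma^{1/2}v|^2q$ is finite. By (12), Cauchy–Schwarz and Young's inequality,
$$I=-\int\chi^2\langle v,\varrho\rangle+\int\chi^2\langle v,\zeta\rangle q\le\sup_E|v|\cdot|E|^{1/2}\|\varrho\|_{L^2}+\frac I2+\frac12\int|\Sigma^{-1/2}\zeta|^2q.$$
Since $\varepsilon=s^{-2}\delta$ and $\frac32+\frac1{12}+2<4$, the bounds (13) and (14) give $I\lesssim\eta$.

**Step 5: Transporting to the reference measure.** Let $z=\int\chi^2q\ge1-\beta\ge1/2$ and $\tilde q=\chi^2q/z$. Then
$$\int|\Sigma^{1/2}\nabla\log(\tilde q/p)|^2\tilde q=\frac1z\int|\Sigma^{1/2}(\chi v+2\nabla\chi)|^2q\le4I+32\beta\lesssim\eta.$$
Lemma 3 yields $W_2(\tilde q,p)^2\lesssim\eta$.

We have $q=z\tilde q+(1-\chi^2)q$. Leaving the common mass in place and coupling the rest independently gives
$$W_2(q,\tilde q)^2\le2\int(1-\chi^2)|y|^2q+2(1-z)\int|y|^2\tilde q\le2\beta+4\beta\,\mathbb E|Y|^2\lesssim\eta.$$
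Combining these bounds with (10), we obtain $W_2(Q,p)^2\lesssim\eta$.

**Step 6: Conclusion.** The density $p$ does not depend on $Q$. Applying Steps 1–5 to $P$, whose discrepancy is zero, gives $W_2(P,p)^2\lesssim\Delta\le\eta$. The triangle inequality proves (3).

If $\mathrm{KSD}_\star(Q_n)\to0$, then $\limsup_nW_2(Q_n,P)^2\le M\Delta(s)$ for every $s\in\mathcal S$. Since $C$ is trace class, $\Delta(s)\to0$ as $s\to0$.

Conversely, suppose that $W_2(Q_n,P)\to0$. Couple $X_n\sim Q_n$ with $X\sim P$ so that $X_n\to X$ in $L^2$. By Lemma 1, $\xi(X_n)\to\xi(X)$ in probability, and the norms $\|\xi(X_n)\|$ are uniformly integrable. Hence $\mathbb E\xi(X_n)\to\mathbb E\xi(X)=0$. ∎

## C Proofs of Theorem 4 and Corollary 1

In both proofs, $t\in(0,1]$ is defined by $R(t)=2\log(1/\delta)$. Thus $\mathcal D(2\log(1/\delta))=\Delta(t)\ge t$.

### C.1 Proof of Theorem 4

Let $V=\mathbb E_P\|\xi\|^2<\infty$ and $n=\lfloor V/\delta^2\rfloor+1$. Since $\mathbb E_P\xi=0$, the empirical measure of $n$ independent draws from $P$ has expected squared KSD equal to $V/n\le\delta^2$. Hence some $Q$, supported on a set $\mathcal X$ of at most $n$ points, satisfies $\mathrm{KSD}_K(Q)\le\delta$. Note that $\log n\le R(t)+\log(V+1)$.

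For $a\in H$ and $u>0$, a Gaussian integral gives
$$\mathbb E_{\mu_0}e^{-\|X-a\|^2/(2u)}\le\prod_j(1+\lambda_j/u)^{-1/2}.$$
Apply the entropy inequality $\mathbb E_Pf\le\mathrm{KL}(P\|\mu_0)+\log\mathbb E_{\mu_0}e^f$ to $f=-\operatorname{dist}(\cdot,\mathcal X)^2/(2u)$, and bound $e^f$ by a sum over $\mathcal X$. With $k_0=\log(V+1)+\mathrm{KL}(P\|\mu_0)$, this gives
$$W_2(Q,P)^2\ge\mathbb E_P\operatorname{dist}(X,\mathcal X)^2\ge2u\Big(\frac12\sum_j\log\Big(1+\frac{\lambda_j}u\Big)-R(t)-k_0\Big).$$

Take $u=t/\Lambda$ with $\log\Lambda=4(k_0+1)$. If $\lambda_j>t$, then $\log(1+\lambda_j/u)\ge\log(\lambda_j/t)+\log\Lambda$. If $\lambda_j\le t$, concavity gives $\log(1+\lambda_j/u)\ge(\lambda_j/t)\log\Lambda$. The bracket is therefore at least
$$\frac{\log\Lambda}{2}\,\frac{\Delta(t)}t-k_0\ge\frac{\log\Lambda}4\,\frac{\Delta(t)}t.$$
Thus $W_2(Q,P)^2\ge\frac{\log\Lambda}{2\Lambda}\Delta(t)$. ∎

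### C.2 Proof of Corollary 1

The lower bound is Theorem 4. For the upper bound, let $\mathrm{KSD}_\star(Q)\le\delta$ and $\log\Lambda=8+20\kappa$. If $\Lambda t>1/e$, then $\Delta(t)\ge1/(e\Lambda)$, and the bound $W_2(Q,P)^2\lesssim1$ from Lemma 2 suffices.

Otherwise choose $s\in\mathcal S$ with $\Lambda t\le s<e\Lambda t$, and let $m=m(s)$. Then $R(t)\ge R(s)+\frac m2\log\Lambda$. Assumption 2 gives $s\ge\lambda_{m+1}\ge e^{-\kappa m}$. Since $\delta=e^{-R(t)/2}$,
$$s^{-4}e^{2m+R(s)/2}\delta\le s\,e^{(5\kappa+2)m}\Lambda^{-m/4}=s\le\Delta(s).$$
By (3), $W_2(Q,P)^2\le2M\Delta(s)\le2Me\Lambda\,\Delta(t)$.

Finally, let $\dim H=d$. Then $\Delta(s)\le ds$, $m(s)\le d$ and $e^{R(s)/2}\le s^{-d/4}$. Put $s_*=e^8\delta^{4/(d+20)}$. If $s_*>1/e$, Lemma 2 again suffices. Otherwise choose $s\in\mathcal S$ with $s_*\le s<es_*$. The Stein error in (3) is then at most $s\cdot e^{2d}s_*^{-(d+20)/4}\delta\le s$. Hence $W_2(Q,P)^2\le M(d+1)e\,s_*$. ∎
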